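# Multicriteria Online Matching: Tight Bounds for All Monotone Functions of the Vertex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korula, Mirrokni and Zadimoghaddam studied online matchings that have both large weight and large cardinality. With edge weights, the two ratios cannot both exceed 0.433. When the weights are on the fixed nodes, the greedy algorithm gets 1/2 for both, and indeed for every nonnegative nondecreasing function of the weights at once. We determine how far this simultaneous guarantee can be improved under adversarial arrivals.

In general it cannot be improved at all. This holds even for randomized or fractional algorithms with large capacities, and even if the only criteria are the powers $w^p$, $0\le p\le 1$, which lead from cardinality to weight. If each online item sees at most $k$ distinct weights, we give an exact variational formula for the supremum $\rho_k$ of the achievable ratios. It satisfies $\rho_1=1-1/e$ and
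$$\rho_k=\frac12+\frac{\pi^2/32+o(1)}{k^2}.$$
The same bounds are tight for the weight objective alone among algorithms that know only the order of the weights. Any $k$ prescribed nondecreasing criteria admit ratio $\rho_k-\epsilon$ on all vertex-weighted instances, though we do not show that this last guarantee is tight.

## 1 Introduction

An online allocation is seldom judged by one number. Korula, Mirrokni and Zadimoghaddam [11] asked for a single online matching that competes with both the heaviest matching and the largest one. For edge weights with free disposal and large capacities, they showed that the best common ratio is $(1-e^{-2})/2\approx 0.43$.

Their hard instances offer ever heavier edges to the same fixed nodes. This is impossible when each fixed node has its own weight, and one may then hope for better ratios and for more than two criteria. In this setting any single criterion admits ratio $1-1/e$ [2], and the greedy algorithm is 1/2-competitive for all monotone criteria together. We find how much of the room between these two numbers can be used.

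**Applications in Display Advertising.** A contract with a fixed price per impression is a fixed node with its own weight. Revenue is then the weight of the allocation, and delivery is its cardinality. Between them lie criteria that favor expensive contracts less than proportionally. A publisher may also sort contracts into priority tiers without fixing exchange rates between the tiers. A guarantee for such a publisher must hold for every valuation consistent with the order.

**Problem Formulation.** A finite set $A$ of bins is known in advance. Bin $a$ has a weight $w_a>0$ and an integer capacity $n(a)\ge1$. Items arrive in an order chosen by an oblivious adversary. Item $i$ reveals its neighbors $A_i\subseteq A$, and must at once be assigned to one of them or discarded. The *width* of an instance is the largest number of distinct weights in any one set $A_i$. The total number of distinct weights is unrestricted.

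A *criterion* is a nondecreasing function $g:(0,\infty)\to[0,\infty)$. If bin $a$ receives the items $I^a$, the value of the allocation is
$$\mathrm{ALG}_g=\sum_{a\in A} g(w_a)\min(|I^a|,n(a)).$$
Let $\mathrm{OPT}_g$ be the offline maximum of this value. An algorithm is $\rho$-competitive for $g$ if $E[\mathrm{ALG}_g]\ge\rho\,\mathrm{OPT}_g$ on every instance under consideration. The *power criteria* are $g(w)=w^p$ for $0\le p\le1$. Cardinality is the case $p=0$, and weight is the case $p=1$. An algorithm is *ordinal* if it depends on the weights only through their order.

The *threshold criteria* are $g(w)=\mathbf 1[w\ge\theta]$, and we write $\mathrm{ALG}_\theta$ and $\mathrm{OPT}_\theta$ for them. On a finite set of weights, every criterion is a nonnegative combination of thresholds. A ratio that holds for all thresholds therefore holds for all criteria. For example, the greedy algorithm picks the heaviest neighbor that is not full. Its allocation to the bins of weight at least $\theta$ is maximal for each $\theta$, so it is 1/2-competitive for all criteria.

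**Results and Techniques.** For a finite set $P\subset[0,\infty)$ and $s\ge0$, let $\lfloor s\rfloor_P$ be the largest element of $P\cup\{0\}$ that is at most $s$. For a random variable $S>1$, put
$$Q_k(S)=\sup_{|P|\le k}E\lfloor S\rfloor_P .$$
This is the largest mean that can remain after rounding $S$ down to $k$ values. Define
$$\gamma_k=\inf_{S>1}\ \max\Big\{E\Big[\frac{S}{S-1}\Big],\ Q_k(S)\Big\},\qquad \rho_k=\frac1{\gamma_k}.$$
Our main result is the following hardness theorem.

**Theorem 1.** *Let $k,C\ge1$ be integers and let $\epsilon>0$. There is a finite family of vertex-weighted instances, of width at most $k$ and with all capacities equal to $C$, on which no randomized or fractional online algorithm is $(\rho_k+\epsilon)$-competitive for all threshold criteria. The same holds for the power criteria with $0<p\le1$ in place of the thresholds.*

The bound is matched for all capacities, including unit capacities. We make no claim about running time.

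**Theorem 2.** *Let $k\ge1$ and $\epsilon>0$. For vertex weights and arbitrary capacities:*

*(a) Some randomized ordinal algorithm is $(\rho_k-\epsilon)$-competitive for all criteria on instances of width at most $k$.*

*(b) For any $k$ given criteria, some randomized algorithm is $(\rho_k-\epsilon)$-competitive for all of them on instances of any width.*

**Theorem 3.** *We have $\rho_1=1-1/e$ and $\rho_2\ge10/19$. For every $k$,*
$$\frac12<\rho_k\le\frac{1}{2\cos^2\frac{\pi}{2k+3}},$$
*and $\rho_k=\frac12+(\frac{\pi^2}{32}+o(1))k^{-2}$ as $k\to\infty$.*

Thus two weights per item already push the ratio below 0.62. An ordinal algorithm behaves identically on the weights $w_a$ and $w_a^p$ for $p>0$, so its guarantee for weight extends to these power criteria. This gives the following consequence.

**Corollary 1.** *On vertex-weighted instances of unrestricted width, no online algorithm has a ratio above 1/2 for all power criteria, and no ordinal algorithm has a ratio above 1/2 for weight alone. At width at most $k$, the supremum of the achievable ratios in both problems is $\rho_k$.*

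The number of criteria used in Theorem 1 is finite, but it grows as $\epsilon$ decreases. Hence the best ratio for $k$ prescribed criteria exceeds 1/2 for each $k$ and tends to 1/2. We do not determine it for any fixed $k\ge2$. For weight and cardinality alone, our theorems give a $(0.526,0.526)$-approximation on vertex-weighted instances, which we have not tried to optimize.

The hard instances hide the threshold from the algorithm. An item is adjacent to groups of bins of up to $k$ different weights, and only afterwards does the adversary decide which groups lie above the threshold. The difficulty is that a bin must face this uncertainty many times, although each decision reveals information about the threshold. We resolve this by recursion: a bin that survives within one block can still be lost later, together with its whole block. The probabilities come from the dual of the problem defining $\gamma_k$. The primal solution $S$ supplies the distribution of ranks for our algorithm.

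**Related Work.** Karp, Vazirani and Vazirani [10] introduced RANKING and proved that $1-1/e$ is the optimal ratio for cardinality. Aggarwal, Goel, Karande and Mehta [2] obtained this ratio for vertex weights, using their numerical values. For the problems in Corollary 1, we know of no earlier bounds other than 1/2 from greedy and $1-1/e$ from [10].

After [11], online matching with two objectives was studied by Aggarwal, Cai, Mehta and Pierrakos [1] and by Esfandiari, Korula and Mirrokni [6]. Their objectives need not rank the bins in a common order. Borst and Springer [4] recently obtained ratios above 1/2 simultaneously for cardinality and class envy-freeness in fractional matching.

Ordinal algorithms for offline matching are studied by Anshelevich and Zhu [3], among others. Jiang and Zhang [9] prove a bound of 1/2 for ordinal algorithms under weighted *edge* arrivals with free disposal on acyclic graphs. Gamlath et al. [7] show that greedy is optimal for unweighted edge arrivals. Neither result covers the vertex arrivals considered here.

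We borrow several ideas. Hiding an item's partner among indistinguishable bins goes back to [10], and widely separated weights are used in [11]. Our algorithm extends the randomized primal-dual analysis of Devanur, Jain and Kleinberg [5]. The estimate in Section 4.2 is a standard type of argument in high-resolution quantization [8], and its density is the extremal one in Carlson's inequality.

## 2 Hardness Instances

In this section we prove Theorem 1. Fix $\gamma$ with $1<\gamma<\gamma_k$; Lemma 6 shows independently that $\gamma_k>1$. We construct a random instance and a random threshold on which every algorithm has ratio at most $1/\gamma$, up to an arbitrarily small error.

### 2.1 Stages from a Factor-Revealing Game

For $s>0$, let $\mathrm{pred}_P(s)$ be the largest element of $P\cup\{0\}$ that is strictly less than $s$.

**Lemma 1.** *There are $\tau\in(0,1)$ and a random nonempty set $P\subset[1,\infty)$, with $|P|\le k$ and finitely many outcomes, such that*
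$$1-\tau+\tau E[\max P]=\gamma, \tag{1}$$
$$\tau E[\mathrm{pred}_P(s)]+(1-\tau)\frac{s}{s-1}\ge\gamma\qquad\text{for all } s>1. \tag{2}$$

*Proof.* Choose $\lambda>1$ and an integer $L\ge1$ with $\gamma+1/(\lambda^L-1)\le\gamma_k/\lambda$. Let $\Gamma=\{\lambda,\lambda^2,\dots,\lambda^L\}$. Consider the finite zero-sum game in which the minimizer picks $s\in\Gamma$. The maximizer either picks a nonempty $P\subseteq\Gamma$ with $|P|\le k$ and receives $\lfloor s\rfloor_P$, or passes and receives $s/(s-1)$.

If $S$ is supported on $\Gamma$, then $Q_k(S)$ is attained by a subset of $\Gamma$. So the game has value at least $\gamma_k$. By the minimax theorem, there are $\tau\in[0,1]$ and a random set $P_0$ with
$$\tau E\lfloor s\rfloor_{P_0}+(1-\tau)\frac s{s-1}\ge\gamma_k\qquad\text{for all }s\in\Gamma .$$

Let $P_1=P_0/\lambda$. For $s\in(\lambda^{j-1},\lambda^j]$ with $1\le j\le L$, we have $\mathrm{pred}_{P_1}(s)\ge\lfloor\lambda^j\rfloor_{P_0}/\lambda$. Since $s/(s-1)$ is decreasing, the left side of (2) for $P_1$ is at least $\gamma_k/\lambda$ on $(1,\lambda^L]$. Beyond $\lambda^L$ it falls by at most $1/(\lambda^L-1)$. Thus $P_1$ satisfies (2). Letting $s\to\infty$ shows that the left side of (1) is at least $\gamma$.

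Now replace each element $s$ of $P_1$ by $\min(s,T)$. The left side of (1) is continuous in $T$ and equals 1 at $T=1$, so some $T$ gives equality. Call the resulting set $P$. For $s\le T$, the predecessor of $s$ is unchanged. For $s>T$ it is $\max P$, and (2) follows from (1).

Finally, $\tau=0$ contradicts (1), and $\tau=1$ contradicts (2) for $s<\gamma$. ∎

Let $\Sigma$ be the finite set of numbers that belong to $P$ with positive probability. We call the elements of $\Sigma\cup\{\infty\}$ *stages*, and write $s^+$ for the next larger stage after $s\in\Sigma$. For $s\in\Sigma$ define
$$d(s)=\tau E\big[(s-\mathrm{pred}_P(s))\mathbf 1[s\in P]\big]>0,$$
and for every stage define
$$F(s)=1-\tau+\sum_{s'\in\Sigma,\ s'\ge s}d(s'),\qquad r(s)=1-\frac{1-\tau}{F(s)} .$$
In particular $F(\infty)=1-\tau$ and $r(\infty)=0$. One may picture a flow of $F(s)$ bins entering stage $s$, of which $d(s)$ retire and the rest move on. Then $r(s)$ is the chance that a bin in stage $s$ eventually retires.

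For $s\in\Sigma$ the sum telescopes, and (1) gives $F(s)=\gamma-\tau E[\mathrm{pred}_P(s)]$. By (2), this is at most $(1-\tau)s/(s-1)$ when $s>1$. Hence
$$F(\min\Sigma)=\gamma,\qquad r(s)\le 1/s\quad(s\in\Sigma), \tag{3}$$
where the inequality is trivial for $s=1$. The definitions also give
$$F(s)=d(s)+F(s^+),\qquad F(s)r(s)=d(s)+F(s^+)r(s^+). \tag{4}$$

Put $\Lambda=\tau E[\max P]=\gamma-(1-\tau)$. Let $\hat P$ have the distribution of $P$ reweighted in proportion to $\max P$. That is, for every function $f$,
$$E\Big[\frac{f(\hat P)}{\max\hat P}\Big]=\frac{\tau}{\Lambda}E[f(P)]. \tag{5}$$

### 2.2 Recursive Instances with a Hidden Threshold

We describe the instance for $C=1$. For general $C$, replace each item by $C$ copies and measure all values in units of $C$.

Let $h=\max(k,2)$, fix an integer $b\ge\max_{s\in\Sigma}F(s)/d(s)$, and let $K$ be a large integer, to be chosen in Lemma 2. At any time, a bin is either in some stage or *retired*. These labels do not depend on the algorithm.

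A *block* is run on an open interval $J$. It creates bins with weights in $J$, releases items, declares each of its bins *kept* or *dropped*, and returns an open subinterval of $J$.

A block of level 0 creates $K$ kept bins in each stage of $\Sigma$, all with weight equal to the midpoint of $J$. It returns the lower half of $J$.

A block of level $t\ge1$ proceeds as follows, with $N=h^{t-1}$. Every draw uses fresh randomness.

1. Set $J_0=J$. For $j=1,\dots,h$, run a block of level $t-1$, called *child* $j$, on the lower half of $J_{j-1}$. Let $J_j$ be the interval it returns. The present block is *active* if every child has at least $3bN$ kept bins in every stage of $\Sigma$.

2. Draw $\hat P=\{s_1>\dots>s_m\}$ and put $s_{m+1}=0$. If the block is active, select $N$ disjoint *groups* from each child $j\le m$, by a fixed rule based on order of creation. A group of child $j$ consists of $b$ kept bins of equal weight in stage $s_j$. Then release $N$ items, the $i$th of which is adjacent to the $i$th group of each of these $m$ children. An inactive block releases nothing in this step.

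3. Draw $\ell\in\{1,\dots,m\}$ with $\Pr[\ell\ge j\mid\hat P]=s_j/s_1$. Drop all bins of the children $\ell+1,\dots,h$. If the block is active, retire one uniformly random bin in each group of child $\ell$. In that case, also move each unretired bin in a group of a child $j\le\ell$ to stage $s_j^+$, independently with probability
$$\frac{\pi_j}{1-\pi_j}\cdot\frac{F(s_j^+)}{d(s_j)},\qquad\text{where }\ \pi_j=\frac{s_j-s_{j+1}}{b\,s_j}.$$

4. Starting from the upper half of $J_\ell$, run $h-\ell$ further blocks of level $t-1$, each on the interval returned by the previous one. We call them *substitutes*. Let $J^*$ be the resulting interval, which is the upper half of $J_\ell$ if $\ell=h$.

5. If the block is active, create $\gamma N/\Lambda$ new bins in stage $\min\Sigma$, with weight equal to the midpoint of $J^*$. Round this number randomly to an adjacent integer, preserving its mean. Whether active or not, return the lower half of $J^*$.

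The block keeps the new bins, and the bins kept by children $1,\dots,\ell$ and by the substitutes. All its other bins are dropped.

These steps are well defined. The probability in Step 3 is at most 1 because $\pi_j\le1/b\le d(s_j)/F(s_j)$. The kept bins of a level-$t$ block have at most $1+h+\dots+h^t\le2h^t$ distinct weights. So when a child's bins in one stage are split into groups of equal weight, at most $2N(b-1)$ are left over, and Step 2 finds its $N$ groups. Each item sees at most $m\le k$ weights.

Every point of the returned interval lies below all kept bins and above all dropped bins. To see this by induction, note that the interval is contained in those returned by children $1,\dots,\ell$ and by the substitutes. It also lies below the new bins and in the upper half of $J_\ell$, while children $\ell+1,\dots,h$ lie in the lower half.

The full instance runs one block of a large level $D$ on $(0,1)$. It then releases one item for each kept unretired bin, adjacent to that bin alone. Let $\theta$ be the midpoint of the returned interval. Among the bins created, the threshold $\theta$ counts exactly the kept ones.

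The bins can be announced in advance. There are finitely many possible runs. Name each bin by a serial number and the random outcomes preceding its creation, and let $A$ contain the bins of all runs. Bins that a run does not create are isolated in its instance. What the algorithm has seen at any time is then a function of the outcomes already drawn.

### 2.3 Bounding the Value of Any Algorithm

We first show that the number of bins in each stage is stable. Let $\alpha_t$ be the probability that a level-$t$ block is active. At the end of such a block, let $X_t(s)$ be the number of kept bins in stage $s$, and let $M_t$ be the expected number of kept retired bins.

The pair $(\hat P,\ell)$ is independent of the children. Given this pair, children $1,\dots,\ell$ and the substitutes are therefore $h$ independent blocks of level $t-1$, apart from the positions of their intervals. In particular,
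$$M_0=0,\qquad M_t=hM_{t-1}+\alpha_tN. \tag{6}$$

We also use the following property of Step 3 in an active block.

(∗) *Condition on everything before Step 3 and on $\ell\ge j$. A bin in a group of child $j$ then retires with probability $\pi_j$, and moves to $s_j^+$ with probability $\pi_jF(s_j^+)/d(s_j)$.*

**Lemma 2.** *We have $E[X_t(s)]=Kh^t$ for $s\in\Sigma$, and $E[X_t(\infty)]=(1-\tau)M_t/\Lambda$. For some $K$ independent of $t$, we also have $M_t\ge th^{t-1}/2$ for all $t$.*

*Proof.* Condition on the children, and suppose the block is active. Given $\hat P$, the expected number of bins retiring from stage $s_j$ is $N(s_j-s_{j+1})/s_1$. Averaging with (5), the expected number retiring from stage $s$ is $Nd(s)/\Lambda$. By (∗), the expected number moving from $s$ to $s^+$ is $NF(s^+)/\Lambda$.

By (4), each stage $s\in\Sigma$ thus loses $NF(s)/\Lambda$ bins in expectation. It gains the same number, either from the previous stage or, by (3), from Step 5. Stage $\infty$ gains $N(1-\tau)/\Lambda$. Both formulas for the means follow by induction, using (6).

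Fix $s\in\Sigma$, and let $\sigma_t$ be the standard deviation of $X_t(s)$. This variable is a sum of $h$ independent copies of $X_{t-1}(s)$ plus a term of absolute value at most $cN$, where $c=b+\gamma/\Lambda+1$. The triangle inequality for standard deviations gives
$$\sigma_t\le\sqrt h\,\sigma_{t-1}+ch^{t-1}.$$
Since $\sigma_0=0$ and $2\sqrt h+1\le2h$, induction gives $\sigma_t\le2ch^t$. For $K>3b$, Chebyshev's inequality and a union bound yield
$$1-\alpha_t\le \frac{4c^2h|\Sigma|}{(K-3b)^2}.$$
Choose $K$ so that this is at most 1/2, and apply (6). ∎

Now fix an online algorithm and its random bits. Let $x_a\in[0,1]$ be the fraction of the capacity of bin $a$ that is currently filled. Put $r_a=r(s)$ if $a$ is in stage $s$, and $r_a=1$ if $a$ is retired. The *potential* of a block is
$$\Phi=\sum_{a\text{ kept}}r_ax_a,$$
evaluated when the block ends.

**Lemma 3.** *Conditional on any history before it starts, a block of level $t$ has $E[\Phi]\le\tau M_t/\Lambda$.*

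*Proof.* A block of level 0 has only empty bins. For $t\ge1$, let $\Phi_j$ be the potential of child $j$. No item is adjacent to a bin of that child between its end and Step 2. Let $\mu_j$ be the total increase of $x_a$ over its bins during Step 2. Then $\sum_j\mu_j\le N\cdot\mathbf 1[\text{active}]$.

Condition on everything before Step 3, including the algorithm's assignments. Child $j\le m$ survives with probability $s_j/s_1$. Given that it survives, (∗) and (4) show that the expected change of $r_a$ for a bin in one of its groups is
$$\frac{\pi_j}{d(s_j)}\Big(d(s_j)\big(1-r(s_j)\big)+F(s_j^+)\big(r(s_j^+)-r(s_j)\big)\Big)=0 .$$
The labels of its other bins do not change. So the conditional expected contribution of the children to $\Phi$ is
$$\sum_{j\le m}\frac{s_j}{s_1}\big(\Phi_j+r(s_j)\mu_j\big)\ \le\ \sum_{j\le m}\frac{s_j}{s_1}\Phi_j+\frac{N\cdot\mathbf 1[\text{active}]}{s_1},$$
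where we used (3).

The set $\hat P$ is independent of the $\Phi_j$ and of activity. Moreover $\sum_{j\le m}s_j/s_1=E[\ell\mid\hat P]$, and $E[1/s_1]=\tau/\Lambda$ by (5). By induction, the children contribute at most $(\tau/\Lambda)(E[\ell]M_{t-1}+\alpha_tN)$ in expectation. The substitutes contribute at most $(\tau/\Lambda)E[h-\ell]M_{t-1}$. Add these bounds and use (6). ∎

*Proof of Theorem 1.* An offline allocation can fill every kept bin. An unretired bin takes its final private item. A retired bin takes the item of the group from which it retired, and each item retires only one bin. By Lemma 2,
$$E[\mathrm{OPT}_\theta]\ge M_D+\frac{(1-\tau)M_D}{\Lambda}=\frac{\gamma M_D}{\Lambda}.$$

The algorithm gets at most $\Phi$ from the kept retired bins, and at most 1 from each other kept bin. By Lemmas 2 and 3,
$$E[\mathrm{ALG}_\theta]\le\frac{\tau M_D}\Lambda+\frac{(1-\tau)M_D}\Lambda+K|\Sigma|h^D=\frac{M_D}\Lambda+K|\Sigma|h^D .$$
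Since $M_D\ge Dh^{D-1}/2$, the ratio of the two expectations is at most $1/\gamma+O(1/D)$. Take $\gamma$ close to $\gamma_k$ and then $D$ large, so that it is at most $\rho_k+\epsilon/2$. This bound survives averaging over the algorithm's random bits. Some instance and threshold in the support therefore violate $(\rho_k+\epsilon)$-competitiveness.

For power criteria, replace the $i$th largest distinct weight in $A$ by $\exp(-B^{2i})$, where $B>1$. The bound on the value from kept bins still holds for every algorithm, since we have only relabeled the weights. If $\theta$ selects the $j$ largest weights, take $p=B^{-2j-1}$. The $p$th power of the $i$th weight is at least $e^{-1/B}$ for $i\le j$, and at most $e^{-B}$ for $i>j$. As $B\to\infty$, these power criteria converge to the corresponding thresholds uniformly on the finite set $A$. A large enough $B$ gives the claim. ∎

## 3 Algorithm for Arbitrary Capacities

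We next prove Theorem 2. Splitting a bin into unit bins preserves the width, so assume that all capacities are 1. Let $\beta=\rho_k-\epsilon/2$, which we may assume is positive. Fix $S>1$ with
$$\beta E\Big[\frac S{S-1}\Big]\le1,\qquad \beta Q_k(S)\le1. \tag{7}$$

Each bin draws an independent *rank* $R_a\in(1,\infty]$. Its distribution is given, for Borel sets $Z\subseteq(1,\infty)$, by
$$\Pr[R_a\in Z]=\beta E\Big[\frac S{S-1}\mathbf 1[S\in Z]\Big].$$
The remaining probability goes to $R_a=\infty$. A bin of infinite rank is *closed* and is never used. A bin is *available* if it is empty and not closed.

When item $i$ arrives, the algorithm draws a nonnegative vector of *multipliers* $(q_a)_{a\in A_i}$. The distribution of this vector is chosen in Lemma 5. It depends only on the input so far, and the draw is independent of the ranks and of earlier draws. The item goes to the available neighbor with the largest score $q_a/R_a$, with ties broken by a fixed order. Let $U_i$ be that score, or 0 if no neighbor is available.

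We credit a fraction $1/R_a$ of each assignment to the item, and the rest to the bin. Define
$$z_i^g=E\Big[\sum_a\frac{g(w_a)}{R_a}\mathbf 1[i\text{ is assigned to }a]\Big],$$
$$y_a^i=E\Big[\Big(1-\frac1{R_a}\Big)\mathbf 1[a\text{ is full after item }i]\Big].$$

**Lemma 4.** *Suppose item $i$ uses a deterministic vector $q$. For each $a\in A_i$,*
$$\beta-y_a^i\le\beta\Pr[q_a\le SU_i],$$
*where $S$ is independent of the run.*

*Proof.* Compare the actual run with the run in which $a$ is closed and all other random choices are the same. Let $U'$ be the score of item $i$ in the second run. It is independent of $R_a$.

The available set in the actual run always contains that of the second run. Indeed, if an item in the actual run chooses a bin available in both runs, it chooses the same bin in the second run. Hence $U_i\ge U'$.

If $a$ is still available after item $i$, the two runs have agreed so far, and $i$ chose a bin of score at least $q_a/R_a$. So $a$ is full after item $i$ whenever $R_a<\infty$ and $q_a>R_aU'$. By the choice of the rank distribution,
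$$y_a^i\ge\beta\Pr[q_a>SU']\ge\beta\Pr[q_a>SU_i].\qquad∎$$

**Lemma 5.** *Let $\mathcal G$ be a finite family of criteria. Suppose that $|\mathcal G|\le k$, or that $A_i$ has at most $k$ distinct weights. Whatever distributions were used for earlier items, item $i$ has a finitely supported distribution of multipliers for which*
$$z_i^g+g(w_a)y_a^i\ge(\beta-\epsilon/2)\,g(w_a)\qquad\text{for all }g\in\mathcal G,\ a\in A_i. \tag{8}$$

*Proof.* Assume $A_i$ is nonempty. For a deterministic vector $q$, define the vector $v(q)$ by
$$v_{g,a}(q)=z_i^g-g(w_a)(\beta-y_a^i).$$
We claim that for every nonnegative vector $\nu=(\nu_{g,a})$, some $q$ has $\nu\cdot v(q)\ge0$.

Put $\nu_g=\sum_a\nu_{g,a}$, and take $q_a=\sum_g\nu_g\,g(w_a)$. Then $\sum_g\nu_gz_i^g=E[U_i]$. For each $g$, let $a_g\in A_i$ maximize $g(w_a)(\beta-y_a^i)$. Under either hypothesis, the set $P=\{q_{a_g}:g\in\mathcal G\}$ has at most $k$ elements. For all $u\ge0$,
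$$\sum_g\nu_g\,g(w_{a_g})\mathbf 1[q_{a_g}\le u]\le\lfloor u\rfloor_P. \tag{9}$$
To see this, suppose some indicator is 1, and let $a$ be the heaviest $a_g$ with $q_{a_g}\le u$. All criteria are nondecreasing, so the left side is at most $\sum_g\nu_g\,g(w_a)=q_a$. This is an element of $P$ that is at most $u$.

By Lemma 4 and (9),
$$\sum_{g,a}\nu_{g,a}\,g(w_a)(\beta-y_a^i)\le\beta E\lfloor SU_i\rfloor_P\le\beta Q_k(S)E[U_i]\le E[U_i].$$
The middle step conditions on $U_i$ and uses $\lfloor Su\rfloor_P=u\lfloor S\rfloor_{P/u}$ for $u>0$. The last step is (7). This proves the claim.

The vectors $v(q)$ form a bounded set, so their closed convex hull is compact. If it missed the nonnegative orthant, a separating hyperplane would contradict the claim. Hence, for every $\delta>0$, some finite convex combination of these vectors has all coordinates at least $-\delta$. Drawing $q$ with those probabilities realizes the combination.

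For small $\delta$, this gives (8) for all pairs with $g(w_a)>0$. For the other pairs, (8) is trivial. ∎

*Proof of Theorem 2.* Choose the multipliers of each item by Lemma 5. Let $y_a$ be the final value of $y_a^i$, which is nondecreasing in $i$. For $g\in\mathcal G$, summing (8) over the edges of a $g$-optimal matching gives
$$E[\mathrm{ALG}_g]=\sum_iz_i^g+\sum_ag(w_a)y_a\ge(\rho_k-\epsilon)\mathrm{OPT}_g .$$
For (b), let $\mathcal G$ be the given criteria. For (a), let it be the thresholds at the weights occurring in $A$. The algorithm then uses only the order of the weights. ∎

## 4 The Value of the Optimal Ratio

It remains to prove Theorem 3.

### 4.1 Upper Bounds on $\rho_k$

Suppose a possibly random set $P$ with $|P|\le k$ satisfies
$$E\lfloor s\rfloor_P+\frac s{s-1}\ge2c\qquad\text{for all }s>1. \tag{10}$$
Averaging over $S$ gives $Q_k(S)+E[S/(S-1)]\ge2c$. Hence $\gamma_k\ge c$.

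**Lemma 6.** *For every $k$, $\gamma_k\ge2\cos^2\frac{\pi}{2k+3}$.*

*Proof.* Let $\phi=2\pi/(2k+3)$ and $u_0=\infty$. For $1\le j\le k+1$, put
$$u_j=\frac{\sin((j+1)\phi)}{\sin(j\phi)}=\cos\phi+\sin\phi\cot(j\phi).$$
These numbers decrease, $u_k>0$, and $u_{k+1}=-1$. Take $P=\{1+u_1,\dots,1+u_k\}$. Given $s>1$, choose $j\in\{0,\dots,k\}$ with $u_{j+1}\le s-1<u_j$. Then
$$\lfloor s\rfloor_P+\frac s{s-1}\ge2+\frac{\sin((j+2)\phi)+\sin(j\phi)}{\sin((j+1)\phi)}=2+2\cos\phi .$$
So (10) holds with $c=1+\cos\phi=2\cos^2(\phi/2)$. ∎

A randomly shifted set gives the sharp asymptotic constant.

**Lemma 7.** *As $k\to\infty$, $\gamma_k\ge2-(\pi^2/8+o(1))k^{-2}$.*

*Proof.* Fix $\eta>0$ and let $k$ be large. Put
$$m=\lceil\sqrt k\rceil,\qquad\delta=\frac{\pi}{k-2m},\qquad\sigma=\frac{(1+\eta)\delta}2.$$
Let $P$ contain the $2m$ points $2\pm1/j$ for $1\le j\le m$. Add the nonnegative points of the form $2+\sigma\tan\psi$, where $\psi$ ranges over a uniformly shifted grid of spacing $\delta$ in $(-\pi/2,\pi/2)$. Then $|P|\le k$.

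Let $1\le j\le m$, and read $1/0$ as $\infty$. If $2+1/j\le s<2+1/(j-1)$, then $s/(s-1)\ge2-1/j$. If $2-1/j\le s<2-1/(j+1)$, then $s/(s-1)\ge2+1/j$. So the left side of (10) is at least 4 whenever $|s-2|\ge1/m$.

Now let $s=2+x$ with $|x|<1/m$, and write $x=\sigma\tan\psi$. The distance from $\psi$ to $-\pi/2$ is at least $\arctan(\sigma m)>\delta$. The grid point just below $\psi$ is therefore $\psi-\xi$, with $\xi$ uniform on $[0,\delta)$. Hence
$$s-\lfloor s\rfloor_P\le\sigma\big(\tan\psi-\tan(\psi-\xi)\big)=\frac{(\sigma^2+x^2)\tan\xi}{\sigma+x\tan\xi}.$$
Uniformly in $x$, the expectation of the right side is $(1+o(1))(\sigma^2+x^2)/(1+\eta)$. For large $k$, this is at most $\sigma^2+x^2/(1+x)$. Since
$$s+\frac s{s-1}=4+\frac{x^2}{1+x},$$
inequality (10) holds with $2c=4-\sigma^2$. Finally, $\sigma=(1+\eta+o(1))\pi/(2k)$, and $\eta$ was arbitrary. ∎

### 4.2 Lower Bounds on $\rho_k$

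**Lemma 8.** *As $k\to\infty$, $\gamma_k\le2-(\pi^2/8-o(1))k^{-2}$.*

*Proof.* Let $X$ have a symmetric density $f$ that is a step function with $m$ bounded steps, of lengths $l_i$ and heights $f_i$. Put $V=E[X^2]$ and $H=\int\sqrt f$. Define
$$\sigma=\frac{H^2}{4V(k+m)},\qquad S=2+\tfrac32\sigma^2V+\sigma X .$$
For large $k$ we have $S>1$, and a Taylor expansion gives
$$E\Big[\frac S{S-1}\Big]=2-\tfrac12\sigma^2V+O(k^{-3}).$$

Let $|P|\le k$. Each step of $f$ corresponds to an interval of values of $S$. Suppose $P$ has $k_i$ points in the interior of the $i$th interval, cutting it into $k_i+1$ pieces. Inside each piece, $S-\lfloor S\rfloor_P$ is at least the distance from $S$ to the left end of the piece. Two applications of Cauchy–Schwarz give
$$E\big[S-\lfloor S\rfloor_P\big]\ge\sigma\sum_i\frac{f_il_i^2}{2(k_i+1)}\ge\frac{\sigma H^2}{2(k+m)}=2\sigma^2V .$$
Thus $Q_k(S)\le2-\frac12\sigma^2V$. For fixed $f$, we conclude that
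$$\gamma_k\le2-\Big(\frac{H^4}{32V}-o(1)\Big)k^{-2}.$$

The density $\frac2\pi(1+x^2)^{-2}$ has $V=1$ and $H=\sqrt{2\pi}$. By truncating it and approximating by symmetric step densities, we can bring $H^4/(32V)$ arbitrarily close to $\pi^2/8$. ∎

*Proof of Theorem 3.* Lemma 6 gives the explicit upper bound. Lemmas 7 and 8 give $\gamma_k=2-(\pi^2/8+o(1))k^{-2}$, and taking reciprocals gives the asymptotic formula. Since $\rho_k$ is nonincreasing in $k$, it follows that $\rho_k>1/2$ for every $k$.

For $k=1$, let $c=e/(e-1)$ and take $\Pr[S\ge s]=c/s$ for $s\ge c$. Then $Q_1(S)=c$ and $E[S/(S-1)]=c\ln\frac c{c-1}=c$, so $\rho_1\ge1-1/e$. No online algorithm has a ratio above $1-1/e$ for cardinality [10], so Theorem 2 gives the reverse inequality.

For $k=2$, let $S$ be uniform on $[1.4,3.4]$. Then $E[S/(S-1)]=1+\frac12\ln6<1.9$. To bound $Q_2(S)$, it suffices to consider $P=\{u,v\}$ with $1.4\le u\le v\le3.4$. For such a set,
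$$E\lfloor S\rfloor_P=\frac{u(v-u)+v(3.4-v)}2\le\frac{(3.4+u)^2}8-\frac{u^2}2\le1.9,$$
because the middle bound decreases for $u\ge1.4$. Hence $\rho_2\ge10/19$. ∎
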